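# THE L¹ ERROR OF MAXIMUM LIKELIHOOD IN THE DOUBLE EXPONENTIAL SIEVE

Claude

*Autonomous unpublished manuscript*

> Maximum likelihood over location mixtures of a double exponential density on the line, with a given scale, is studied. Two inequalities are proved for every sample. One bounds the total variation distance from the estimator to a finite mixture, with the best constant. The other shows that the estimator is a Lipschitz function of the empirical measure. For iid observations they lead to the $L^1$ risk, within absolute constants, for every density, sample size and nonrandom scale. The estimator is locally minimax, within an absolute constant, at every mixture of the given scale.

**1. Introduction.** The likelihood has no maximum over all densities, and the method of sieves (Grenander, 1981; Geman and Hwang, 1982) maximizes it over a smaller class. Whether the resulting estimator (MLE) is a good one is a separate question. Walter and Blum (1984) studied the class

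$$S_\lambda=\{k_\lambda*F:\ F\text{ a probability measure on }\mathbb R\},\qquad k_\lambda(x)=(\lambda/2)e^{-\lambda|x|}.\tag{1.1}$$

They showed that the MLE has its atoms at the observations, and found the weights when $1/\lambda$ is at most the smallest spacing of the sample. They then argued for consistency by comparison with the kernel estimator. However, the smallest spacing is $O_P(n^{-2})$, and with such bandwidths the kernel estimator is not consistent in $L^1$ (Devroye, 1983).

For fixed $\lambda$ and a true density in $S_\lambda$, under tail conditions, Scricciolo (2018) gives the Hellinger rate $n^{-3/8}$ for the MLE, and Rousseau and Scricciolo (2024) give the $L^1$ rate $n^{-2/5}$ for a Bayes procedure, both up to logarithms. Xiong, Ju and Rao (2026) obtain Wasserstein rates for the MLE of a bounded mixing distribution. Adaptation to finite mixtures has been studied for other kernels by Zhang and Volgushev (2026) and Han, Shen and Wu (2026). The MLE over a convex model is robust in Hellinger distance (Baraud and Birgé, 2018), but such bounds turn an $L^1$ departure $\varepsilon$ from the model into an error $\sqrt\varepsilon$. Bounds linear in $\varepsilon$ are usually obtained by minimum distance methods instead (Yatracos, 1985; Chan et al., 2014).

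We shall show that in the sieve (1.1) the MLE $\hat h$ obeys such bounds itself. For any sample and any $h\in S_\lambda$ with $m$ atoms, the total variation distance from $\hat h$ to $h$ is at most three times the largest excess of the empirical measure over $h$ on a union of $m+1$ intervals. Hence, for an iid sample from any density $f$,

$$E\|\hat h-f\|_1\le 4\|f-h\|_1+48\sqrt{(m+1)/n}.\tag{1.2}$$

We also show that changing one observation moves $\hat h$ by at most $24/n$ in $L^1$. For iid samples and nonrandom $\lambda$, these facts lead to matching upper and lower bounds on the risk at every density, and to local minimaxity within a constant at every member of $S_\lambda$. They also give a comparison with the kernel estimator for all $\lambda$. None of these results requires a tail or smoothness condition.

The nearest precedent is Birgé's (1989) nonasymptotic $L^1$ bound for the Grenander estimator, on which our risk functional is modeled. Our first inequality is akin to the versions of Marshall's lemma in Dümbgen, Rufibach and Wellner (2007) and Kim, Guntuboyina and Samworth (2018). Those control distribution functions, and the latter yields a total variation bound at log-affine densities. The proof of our second inequality adapts Ciesielski's (1963) use of a diagonally dominant Gram matrix for linear splines.

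**2. Three properties of the sieve.** We write $\|\cdot\|$ for the $L^1$ norm of a function or the variation norm of a measure, and $f(A)=\int_Af$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality within such constants. A *partition* is a locally finite family of disjoint intervals with union $\mathbb R$. An *arc* on an interval is a function $Ae^{\lambda x}+Be^{-\lambda x}$ integrable there. A change of scale preserves $L^1$ distances, so we take $\lambda=1$ wherever $\lambda$ is not displayed.

The first property is the equation $k-k''=\delta_0$, which Walter and Blum also used. An integrable $s$ equals $k*F$, for a finite signed measure $F$, exactly when $s-s''=F$, and then $\int s=F(\mathbb R)$. Thus $S_\lambda$ consists of the densities with $h''\le\lambda^2h$ as distributions. It is closed in $L^1$ and increases with $\lambda$. Each $h\in S$ satisfies

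$$0<h\le1/2,\qquad h(x)\le e^{|x-y|}h(y).\tag{2.1}$$

On $[0,\ell]$ the arcs with end values $(1,0)$ and $(0,1)$ are $e_0=\sinh(\ell-x)/\sinh\ell$ and $e_1=\sinh x/\sinh\ell$. With $\tau=\tanh(\ell/2)$, integration gives

$$\int_0^\ell e_0=\int_0^\ell e_1=\tau,\qquad\int_0^\ell e^{x-\ell}e_1^2\,dx=\tau(2-\tau)/3.\tag{2.2}$$

The *cardinal splines* of $\theta_1<\dots<\theta_r$ are the continuous functions $s_j$ which are arcs between and beyond these points and have $s_j(\theta_l)=\delta_{jl}$.

The second property is that mass may be swept out of an interval. Let $h=k*F$ with $F\ge0$, and let $I=(a,b)\ne\mathbb R$. On $I$, let $u_I$ be $h$ minus the arc agreeing with $h$ at the finite ends of $I$, and put $u_I=0$ elsewhere. Then $u_I=\int_IG_I(\cdot,\theta)\,dF(\theta)\ge0$, where $G_I$ is the Green function of $1-D^2$ on $I$. The corners of $u_I$ at the ends are therefore convex, so $u_I-u_I''$ is $F|_I$ less a nonnegative measure on the ends. For disjoint intervals $I$ and $0\le t_I\le1$ it follows that

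$$h-\sum t_Iu_I=k*F_1,\qquad F_1\ge0,\tag{2.3}$$

with $F_1(I)=0$ when $t_I=1$. Put $\beta(I)=\int u_I\le h(I)$. For an interval that is not open, $u_I$ and $\beta(I)$ refer to its interior. Since $G_I(x,\theta)=\sinh(x\wedge\theta-a)\sinh(b-x\vee\theta)/\sinh(b-a)$, we have for $|I|\le1$

$$\beta(I)\asymp\int_I(\theta-a)(b-\theta)\,dF(\theta),\qquad u_I\le C\beta(I)/|I|.\tag{2.4}$$

The third property concerns the maximizer $\hat h=k*\hat F$ of $\int\log h\,dP$ over $S$, where $P$ is a probability measure with finite support. Sweeping $F$ onto that support preserves the likelihood, and it lowers the total mass unless $F$ is already there. Hence $\hat F$ is carried by the support of $P$, and it is unique by strict concavity. We call its atoms *knots*. A member $\hat h$ of $S$ is the maximizer if and only if

$$\int\frac{k(x-\theta)}{\hat h(x)}\,dP(x)\le1\quad\text{for all }\theta,\tag{2.5}$$

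and equality then holds at the knots (Lindsay, 1983). Consequently, if $s=k*F$ and the positive part of the signed measure $F$ is carried by the knots,

$$\int s\le\int(s/\hat h)\,dP.\tag{2.6}$$

LEMMA 2.1. *Let $-\infty\le a<\theta\le\theta'<b\le\infty$, where $\theta,\theta'$ are knots. Let $s$ be the continuous function which equals $\hat h$ on $[\theta,\theta']$, is an arc on $(a,\theta)$ and on $(\theta',b)$, and vanishes off $(a,b)$. Then $\varphi=s/\hat h$ is unimodal, $0\le\varphi\le1$, and $\int\varphi\hat h\le\int\varphi\,dP$.*

PROOF. On $(a,\theta)$ we have $s'/s=\coth(x-a)\ge1\ge\hat h'/\hat h$, so $\varphi$ is nondecreasing there. Likewise it is nonincreasing on $(\theta',b)$. Away from the knots, $s-s''$ consists only of negative atoms at the finite ends $a,b$. Thus (2.6) applies. ∎

We call $\varphi$ the *trapezoid* with base $(a,b)$ and top $[\theta,\theta']$.

**3. Two inequalities for the MLE.** For a partition $\mathcal I$ and a signed measure $\nu$, let

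$$D_{\mathcal I}(\nu)=\sum_{I\in\mathcal I}\ \sup_{A\subset I}\nu(A),$$

where $A$ runs over intervals, including the empty one. This is subadditive in $\nu$ and is at most the positive mass of $\nu$.

THEOREM 3.1. *Let $P$ have finite support and let $\hat h$ be its MLE in $S_\lambda$. Let $h=k_\lambda*F$, where $F$ is a finite nonnegative measure with no mass in the interior of any member of the partition $\mathcal I$. Then*

$$\int(\hat h-h)_+\le3D_{\mathcal I}(P-h).\tag{3.1}$$

*The constant 3 cannot be lowered, even for $h\in S_\lambda$.*

REMARK 3.1. When $h$ is a density, the left side is $\|\hat h-h\|/2$. The right side involves neither the number nor the position of the knots of $\hat h$.

PROOF. Put $w=\hat h-h$, so that $w-w''=\hat F-F$. Let $J=(a,b)$ be a component of $\{w>0\}$. It contains a knot, since otherwise $w$ would be convex and positive on $J$ with limit zero at both ends. Let $\theta,\theta'$ be the first and last knots in $J$, and let $\varphi_J$ be the trapezoid with base $J$ and top $[\theta,\theta']$. We claim that

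$$\int_Jw\le3\int\varphi_Jw.\tag{3.2}$$

On $(a,\theta)$ let $e_1$ be the arc rising from 0 to 1. There is no knot here, so $w'e_1-we_1'$ has derivative $(w''-w)e_1\ge0$. It also tends to zero at $a$. Hence $w/e_1$ is nondecreasing. By (2.1), $\varphi_J$ is at least the increasing function $e^{x-\theta}e_1$. Chebyshev's inequality for similarly ordered functions, with weight $e_1$, and (2.2) give

$$\int_a^\theta\varphi_Jw\ \ge\ \frac{\int_a^\theta e^{x-\theta}e_1^2}{\int_a^\theta e_1}\int_a^\theta w=\frac{2-\tau}{3}\int_a^\theta w\ \ge\ \frac13\int_a^\theta w.$$

This includes $a=-\infty$, where $e_1=e^{x-\theta}$ and $\tau=1$. The interval $(\theta',b)$ is treated in the same way, and $\varphi_J=1$ on $[\theta,\theta']$. Thus (3.2) holds.

Let $\varphi=\sum_J\varphi_J$. By (3.2) and Lemma 2.1,

$$\int w_+\le3\int\varphi\,d(P-h)=3\int_0^1(P-h)\{\varphi>t\}\,dt.\tag{3.3}$$

Suppose $w$ is positive at two points $x<y$ of some $I\in\mathcal I$. Since $w-w''\ge0$ on $(x,y)$, $w$ lies above the arc joining its end values, and so is positive on $[x,y]$. Therefore $I$ meets at most one component $J$, and $\{\varphi>t\}\cap I$ is an interval. Now (3.1) follows from (3.3).

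For the last assertion, let $\hat F$ have mass $1-2\eta$ at 0 and $\eta$ at each of $\pm L$. Let $e_0,e_1,\tau$ refer to $[0,L]$, and put $\varphi=\hat h(L)e_1/\hat h$ there. Let $\nu$ be the even measure whose restriction to $[0,\infty)$ is

$$(\alpha e_0-e_1)1_{(0,L)}\,dx+(1-\alpha)\tau\delta_L.$$

This restriction has mass zero, and we choose $\alpha$ so that it annihilates $\varphi$ as well. By (2.2), $\alpha\to2/3$ when $\eta\to0$ and then $L\to\infty$. For $s\in S$ the ratio $s/\hat h$ is a concave function of $\varphi$ on $[0,L]$, because $\hat h^2\varphi'$ is constant and $(\hat h^2(s/\hat h)')'=\hat h(s''-s)\le0$. The signs of $\nu$ there are $+,-,+$, so $\int(s/\hat h)\,d\nu\le0$. Thus for small $\varepsilon$, $P=\hat h+\varepsilon\nu$ is a probability measure satisfying (2.5).

Let $g$ be the even function which is $e_1-\kappa e_0$ on $[0,L]$, the arc from 1 to 0 on $[L,L+\rho]$, and zero beyond. Here $\kappa=1+O(\rho)$ is chosen so that $\int g=0$. For small $\varepsilon$, $h=\hat h-\varepsilon g$ is a member of $S$ with five atoms. As $\eta,\rho\to0$ and then $L\to\infty$, we have $\varepsilon^{-1}\int(\hat h-h)_+\to2$. The positive mass of $(P-h)/\varepsilon$ is $2(1-\alpha)\tau+O(\rho)\to2/3$.

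It remains to give $P$ finite support. Take a fine finite grid $\{x_j\}$ containing $0,\pm L$, with cardinal splines $s_j$, and put mass $\hat h(x_j)\int(s_j/\hat h)\,dP$ at $x_j$. These masses sum to one. In (2.5) the change replaces $k(\cdot-\theta)$ by its interpolant, which is no larger, so (2.5) still holds. The change in $D_{\mathcal I}(P-h)$ can be made arbitrarily small. ∎

Now let $P_n$ be the empirical measure of an iid sample from a density $f$, and put

$$\omega(p)=\min\{p,\sqrt{p/n}\}.$$

Symmetrization and Doob's inequality give, with $A$ running over intervals,

$$E\sup_{A\subset I}|(P_n-f)(A)|\le8\sqrt{f(I)/n},\qquad ED_{\mathcal I}(P_n-f)\le8\sum_I\omega(f(I)).\tag{3.4}$$

The second bound also uses $(P_n-f)(A)\le P_n(I)$.

COROLLARY 3.2. *Inequality (1.2) holds for every density $f$ and every $h\in S_\lambda$ with $m$ atoms. If at most $\varepsilon n$ observations are replaced in any manner, it holds with $6\varepsilon$ added to the right side.*

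PROOF. The atoms of $h$ cut the line into $m+1$ intervals. By (3.1), $\|\hat h-h\|\le6\{\varepsilon+D_{\mathcal I}(P_n-f)+\|f-h\|/2\}$. Apply (3.4) and the Schwarz inequality. ∎

Theorem 3.1 compares an MLE with a fixed mixture. The next result compares two MLEs.

THEOREM 3.3. *If $P_0,P_1$ have finite support, their MLEs in $S_\lambda$ satisfy*

$$\|\hat h_0-\hat h_1\|\le12\|P_0-P_1\|.\tag{3.5}$$

PROOF. Let $P_t=(1-t)P_0+tP_1$. The weights of $\hat F_t$ on the union of the two supports are the unique maximizer of a smooth function on a simplex, so they are continuous on $[0,1]$. The function is strongly concave, uniformly for $t$ in compact subsets of $(0,1)$. Hence the weights are locally Lipschitz on $(0,1)$. It suffices to show that $\dot h=d\hat h_t/dt$ has norm at most $12\|P_1-P_0\|$ wherever the weights are differentiable.

Fix such a $t$ and drop it from the notation. Let $\theta_1<\dots<\theta_r$ be the knots, with cardinal splines $s_j$. Put $h_j=\hat h(\theta_j)$ and $\varphi_j=h_js_j/\hat h$, so that $\varphi_j\ge0$ and $\sum\varphi_j=1$. Equality in (2.5), together with (2.2), gives

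$$\int\varphi_j\,dP=\int\varphi_j\hat h=h_j(\tau_{j-1}+\tau_j)=:\mu_j,\tag{3.6}$$

where $\tau_j=\tanh((\theta_{j+1}-\theta_j)/2)$ and $\tau_0=\tau_r=1$.

A weight which vanishes at $t$ has a minimum there, so its derivative is zero. Hence $\dot h=\hat h\sum\xi_j\varphi_j$ for some numbers $\xi_j$, and $\|\dot h\|\le\sum\mu_j|\xi_j|$. The knots remain knots for nearby $t$, so we may differentiate $\int(s_j/\hat h_t)\,dP_t=\int s_j$. This gives

$$\sum_lM_{jl}\xi_l=y_j,\qquad M_{jl}=\int\varphi_j\varphi_l\,dP,\qquad y_j=\int\varphi_j\,d(P_1-P_0).\tag{3.7}$$

Here $\sum|y_j|\le\|P_1-P_0\|$. The matrix $M$ is symmetric, nonnegative and tridiagonal, with row sums $\mu_j$. Although $P$ is arbitrary, the likelihood conditions restrict its off-diagonal entries.

LEMMA 3.4. $M_{j,j+1}\le\tfrac23\tau_jh_jh_{j+1}/(h_j+h_{j+1})$.

PROOF. Let $s=\hat h\varphi_j\varphi_{j+1}$. Between $\theta_j$ and $\theta_{j+1}$ both $\hat h$ and $\hat h\varphi_j$ are arcs, and so $s-s''=2\hat h(\varphi_j')^2\ge0$ there. Applying (2.6) to $-s$, we obtain

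$$M_{j,j+1}\le\int s=\frac{h_jh_{j+1}}{h_j+h_{j+1}}\int\frac{e_0e_1}{\alpha e_0+(1-\alpha)e_1},\qquad\alpha=\frac{h_j}{h_j+h_{j+1}}.$$

The last integral is convex in $\alpha$ and symmetric about $1/2$. By (2.1), $|2\alpha-1|\le\tau_j$, so the integral is largest at $\alpha=(1+\tau_j)/2$. In that case $\hat h$ is a multiple of $e^{-x}$ on the interval, and (2.2) gives

$$\int s=h_{j+1}\{\tau_j-\tau_j(2-\tau_j)/3\}=\tfrac23\tau_j\alpha h_{j+1}.\qquad∎$$

We return to the theorem. The side of $\theta_j$ facing its neighbor $\theta_l$ has a value $\tau$ and a slope $\sigma=(h_l-h_j)/(h_l+h_j)$, with $|\sigma|\le\tau$. An unbounded side is given $\tau=1$ and $\sigma=-1$. The lemma says that $M_{jl}\le h_j\tau(1+\sigma)/3$.

Let $q_j$ be the largest of 0 and the two values of $-\sigma$ at $\theta_j$. Put $a_j=1-2q_j/3$, and $a_0=a_{r+1}=1$. Since $0<a_j\le1$, (3.7) implies

$$\sum_j|y_j|\ge\sum_j|\xi_j|\Big\{a_j\mu_j-\sum_{l=j\pm1}(a_j+a_l)M_{jl}\Big\}\ge\frac13\sum_j|\xi_j|h_j\sum_{\text{sides}}\tau Q,\tag{3.8}$$

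where $Q=a_j(2-\sigma)-a_l(1+\sigma)$. Write $q=q_j$. If $\sigma\ge0$, then $a_l\le1-2\sigma/3$, and

$$Q\ge\tfrac13-\tfrac23q+\tfrac23(1-\sigma)(1-\sigma-q)\ge\tfrac13-\tfrac23q-\tfrac16q^2\ge\tfrac13-\tfrac56q.$$

If $\sigma<0$, then $a_l\le1$ gives $Q\ge1-\frac43q\ge\frac13-\frac56q$. If $\sigma=-q$, it gives the better bound $Q\ge1+\frac23q(1-q)\ge1$.

When $q=0$, both sides have $Q\ge1/3$. When $q>0$, one side has $\sigma=-q$, and its value $\tau$ is at least $q$. If $\tau'$ is the value for the other side, then

$$\sum_{\text{sides}}\tau Q\ge\tau+\tfrac13\tau'-\tfrac56\tau\tau'\ge\tfrac14(\tau+\tau'),$$

because $\tau,\tau'\le1$. Thus (3.8) yields $\sum|y_j|\ge\sum\mu_j|\xi_j|/12$, which proves the theorem. ∎

REMARK 3.2. If every observation is a knot, $M$ is diagonal and (3.6) is equivalent to the closed form of Walter and Blum. Lemma 3.4 takes the place of that formula for all other $\lambda$.

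From here on the sample is iid from $f$ and $\lambda$ is nonrandom. We write $R(f)=E\|\hat h-f\|$.

COROLLARY 3.5. *For all densities $f,g$ and all $x>0$,*

$$|R(f)-R(g)|\le13\|f-g\|,\qquad\Pr\{|\,\|\hat h-f\|-R(f)|>x\}\le2e^{-nx^2/288}.\tag{3.9}$$

PROOF. For the first bound, couple the samples so that corresponding observations differ with probability $\|f-g\|/2$, and use (3.5). For the second, changing one observation changes $\|\hat h-f\|$ by at most $24/n$. We may therefore apply McDiarmid's (1989) inequality, as Devroye (1991) did for kernel estimators. ∎

**4. The risk of the MLE.** For a density $f$ and an interval $K$, let $d_f(K)$ be the distance in $L^1(K)$ from $f$ to the arcs. Define

$$\Delta(f)=\inf_{h\in S_\lambda}\|f-h\|,\qquad B(f)=\inf_{\mathcal K}\sum_{K\in\mathcal K}\{d_f(K)+\omega(f(K))\},\tag{4.1}$$

where $\mathcal K$ runs over all partitions.

THEOREM 4.1. *There are absolute constants $c,C>0$ such that, for every density $f$ on $\mathbb R$, every $n\ge1$ and every $\lambda>0$,*

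$$c\{\Delta(f)+B(f)\}\le R(f)\le C\{\Delta(f)+B(f)\}.\tag{4.2}$$

REMARK 4.1. The sum in (4.1) is the approximation error plus the sampling error for a histogram which fits an arc in each cell. The infimum chooses the cells with full knowledge of $f$. Inside the sieve the MLE attains this level without any choice of cells.

PROOF. We have $R\ge\Delta$, and both $R$ and $B$ are Lipschitz in $f$, with constants 13 and 2. By passing to a nearly closest member of $S$, it suffices to prove $R(f)\asymp B(f)$ for $f=k*F\in S$.

Call a finite family of disjoint open intervals of length at most $1/3$ *admissible*. With $\beta$ computed from $f$, put

$$\gamma(I)=\min\{\beta(I),\omega(f(I))\},\qquad\Lambda=\sup\sum_I\gamma(I),$$

where the supremum is over admissible families. We shall show that $R(f)\asymp\Lambda\asymp B(f)$. Note that $\omega$ is increasing, concave and subadditive, and that $\omega(tp)\le\sqrt t\,\omega(p)$ for $t\le1$. We write $3I$ for the open interval with the center of $I$ and three times its length.

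LEMMA 4.2. *There is a partition into bounded intervals with $\sum_I\{\beta(I)+\omega(f(I))\}\le C\Lambda$.*

PROOF. Let $U_i=[i/9,(i+1)/9)$. By (2.4), $\gamma(3U_i)\ge\omega(\beta(3U_i))\ge c\,\omega(F(U_i))$. The intervals $3U_i$ fall into three disjoint families, so $\sum\omega(F(U_i))\le C\Lambda$. Since $f(U_i)\le C\sum_je^{-|i-j|/9}F(U_j)$, the properties of $\omega$ give $\sum\omega(f(U_i))\le C\Lambda$.

Cut each $U_i$ from left to right, ending a cell $I$ as soon as $\beta(I)=\sqrt{f(I)/n}>0$. Both sides are continuous in the endpoint, and $\beta(I)\le f(I)$. A completed cell therefore has $f(I)\ge1/n$, so there are finitely many, and each has $\beta(I)=\omega(f(I))=\gamma(I)$. They contribute at most $2\Lambda$ in all. The remaining cell of $U_i$ has $\beta(I)\le\omega(f(I))\le\omega(f(U_i))$. ∎

As $d_f\le\beta$, the lemma gives $B(f)\le C\Lambda$. By (2.3), Theorem 3.1 applies to $h=f-\sum u_I\le f$ with this partition. Using (3.4), we find

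$$R(f)\le2E\int(\hat h-h)_+\le6\sum_I\{\beta(I)+8\omega(f(I))\}\le C\Lambda.$$

For the opposite bounds, call $I\subset K$ *deep* in $K$ if $3I\subset K$. Otherwise $I$ is *near* an endpoint $z$ of $K$, in the sense that $\operatorname{dist}(I,z)<|I|$.

LEMMA 4.3. *Consider an admissible family of subintervals of an interval $K$.*

(i) *The deep members satisfy $\sum\beta(I)\le Cd_f(K)$.*

(ii) *The members near an endpoint $z$ satisfy $\sum\omega(f(I))\le C\omega(f(I^*))$, where $I^*$ is the one farthest from $z$.*

PROOF. Let $\rho(x)$ be the distance from $x$ to the complement of $K$, and let $r=\min(1,|K|/2)$. The function $\psi=r^2\sin^2\{(\pi/2)\min(1,\rho/r)\}$ vanishes with its derivative at the finite ends of $K$. It satisfies $|\psi-\psi''|\le C$ and $\psi\ge\min(1,\rho)^2$. For each arc $g$, integration by parts gives $\int\psi\,dF=\int_K(\psi-\psi'')(f-g)$. Hence

$$\int_K\min(1,\rho)^2\,dF\le Cd_f(K).\tag{4.3}$$

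On a deep interval $\rho\ge|I|$, while $\beta(I)\le C|I|^2F(I)$. This proves (i).

For (ii), let $t(I)$ be the distance from $z$ to the far end of $I$. Then $t(I)\asymp|I|$, and $t$ at least doubles from each such interval to the next. By (2.1), $f(I)\asymp f(z)t(I)$. The terms $\omega(f(I))$ are therefore dominated by a geometric series with first term $C\omega(f(I^*))$. ∎

Take any partition $\mathcal K$ and any admissible family. By the lemma, the members contained in a given $K$ contribute at most $C\{d_f(K)+\omega(f(K))\}$ to $\sum\gamma(I)$. Every other member has $\gamma(I)\le\sum_K\omega(f(I\cap K))$, and each $K$ meets at most two of these. Thus $\Lambda\le CB(f)$. The theorem is now a consequence of

LEMMA 4.4. $\Lambda\le CR(f)$.

PROOF. Fix an admissible family. For a member $I$ put $p=f(3I)$, which is at most $1/2$ by (2.1). Call $I$ *deficient* if

$$\int\varphi\,d(f-P_n)\ge\omega(p)/50\tag{4.4}$$

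for every unimodal $\varphi$ with values in $[0,1]$ which vanishes off $3I$ and has $\int\varphi f\ge p/50$.

We first show that $I$ is deficient with probability at least $c$. Let $N$ be the number of observations in $3I$. By the Berry–Esseen theorem there is an absolute $n_0$ such that $\Pr\{N\le np-850\sqrt{np}\}\ge c$ whenever $np>n_0$. Each $\varphi$ is an average of indicators of intervals. Thus, given $N$, (3.4) and Markov's inequality show that with probability at least $1/2$

$$n\int\varphi\,dP_n\le(N/p)\int\varphi f+16\sqrt N\quad\text{for all such }\varphi.$$

On these two events $n\int\varphi\,d(f-P_n)\ge(17-16)\sqrt{np}$, which implies (4.4). If $np\le n_0$, the event $N=0$ implies (4.4) and has probability at least $4^{-n_0}$.

We next show that, for every sample,

$$\sum_{I\text{ deficient}}\gamma(I)\le C\|\hat h-f\|.\tag{4.5}$$

Suppose a trapezoid has a single knot as its top, and a base $J\subset3I$ with $|J|\ge|I|$. By (2.1) and (2.2), $\int\varphi f\ge p\tanh(1/2)/(3e^2)\ge p/50$. If $I$ is deficient, Lemma 2.1 gives

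$$\int_J|\hat h-f|\ge\int\varphi(f-\hat h)\ge\int\varphi\,d(f-P_n)\ge\omega(f(I))/50.\tag{4.6}$$

For the deficient intervals which contain a knot, we use (4.6) with $J=I$. Each of the others lies in a component $K$ of the complement of the knots. Since $\hat h$ is an arc on $K$, those deep in $K$ contribute at most $C\int_K|\hat h-f|$, by Lemma 4.3(i).

Those near an endpoint $z$ of $K$ contribute at most $C\omega(f(I^*))$, where $I^*$ is the farthest deficient one. Take the trapezoid with top $z$ whose base runs from the far end of $I^*$ to a point just beyond $z$. Letting this point tend to $z$ in (4.6) gives $\omega(f(I^*))\le50\int_K|\hat h-f|$. Summation over $K$ proves (4.5).

Taking expectations in (4.5) completes the proof of the lemma and of the theorem. ∎

No other estimator can do better, by more than a constant factor, throughout the corresponding neighborhood of a mixture.

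THEOREM 4.5. *For $f\in S_\lambda$ let $\mathcal U=\{h\in S_\lambda:\|h-f\|\le B(f)\}$. For every $n$ and $\lambda$,*

$$cB(f)\le\inf_{\tilde f}\sup_{h\in\mathcal U}E_h\|\tilde f-h\|\le\sup_{h\in\mathcal U}R(h)\le CB(f),$$

*where the infimum is over all estimators, including those which depend on $f$.*

PROOF. The upper bound follows from (3.9) and (4.2). For the lower bound we use the method of Assouad (1983). Take an admissible family with $\sum\gamma(I)\ge\Lambda/2$. Each member has $f(I)\le1/6$, so the family splits into at most three groups of mass at most $1/2$. One group $I_1,\dots,I_r$ has $\sum\gamma_j\ge\Lambda/6$, where $\gamma_j=\gamma(I_j)$. We may suppose each $\gamma_j>0$.

Put $v_j=\gamma_ju_{I_j}/\beta(I_j)$. Then $0\le v_j\le f$ and $\int v_j=\gamma_j$. By (2.1) and (2.4),

$$\int v_j^2/f\le C\gamma_j^2/f(I_j)\le C/n.\tag{4.7}$$

For $\sigma\in\{0,1\}^r$ and a small absolute $\varepsilon\le1/2$, let

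$$g_\sigma=f-\varepsilon\sum\sigma_jv_j,\qquad Z_\sigma=\int g_\sigma,\qquad h_\sigma=g_\sigma/Z_\sigma.$$

By (2.3), $h_\sigma\in S$. Also $\|h_\sigma-f\|\le2\varepsilon\Lambda\le B(f)$, so $h_\sigma\in\mathcal U$. At least half the mass of $f$ lies outside the $I_j$, whence

$$\|h_\sigma-h_{\sigma'}\|\ge|Z_\sigma^{-1}-Z_{\sigma'}^{-1}|/2\ge|Z_\sigma-Z_{\sigma'}|/2.$$

It follows that

$$\varepsilon\sum\gamma_j|\sigma_j-\sigma'_j|=\|g_\sigma-g_{\sigma'}\|\le3\|h_\sigma-h_{\sigma'}\|.\tag{4.8}$$

If $\sigma,\sigma'$ differ in one place, (4.7) and $g_\sigma\ge f/2$ give $\int(\sqrt{h_\sigma}-\sqrt{h_{\sigma'}})^2\le C\varepsilon^2/n$. For small $\varepsilon$ the two sample distributions are then within $1/2$ in total variation.

Let $\sigma$ be uniformly distributed, and let $h_{\tilde\sigma}$ be the vertex closest to $\tilde f$. Each $\tilde\sigma_j$ differs from $\sigma_j$ with probability at least $1/4$, and $\|h_{\tilde\sigma}-h_\sigma\|\le2\|\tilde f-h_\sigma\|$. By (4.8) the average risk is at least $\varepsilon\Lambda/144\ge cB(f)$. ∎

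We turn to explicit rates. Let $U$ run over the cells $[i/\lambda,(i+1)/\lambda)$, and put

$$v(p)=p^{1/5}\omega(p)^{4/5}=\min\{p,\ p^{3/5}n^{-2/5}\}.$$

COROLLARY 4.6. *For every density $f$,*

$$c{\sum_U}'v(f(U))\le R(f)\le C\Big\{\Delta(f)+\sum_Uv(f(U))\Big\},\tag{4.9}$$

*where the first sum is over the cells on which $f$ is constant. If $f\in S_\lambda$, then $R(f)\le C(\lambda/n)^{2/5}\int f^{3/5}$.*

PROOF. Since $v$ has Lipschitz constant 1, the upper bound need only be proved for $f\in S$. In that case $F(U)\le Cf(U)$. Divide $U$ into $r=\lceil(nf(U))^{1/5}\rceil$ equal parts. By (2.4) they contribute at most $Cf(U)r^{-2}+r\omega(f(U)/r)\le Cv(f(U))$ to (4.1). The last assertion then follows from (2.1).

For the lower bound, let $f=p$ on $U$ and let $K\cap U$ have length $\ell$. The proof of (4.3), with $dF=p\,dx$, gives $d_f(K\cap U)\ge cp\ell^3$. This is at least $cv(p)$ if $\ell=1$. In general $p\ell^3+\omega(p\ell)\ge\ell v(p)$, as is seen by comparing $\ell$ with $(np)^{-1/5}$. Now $\sum_Ud_f(K\cap U)\le d_f(K)$, and each $K$ has $0<\ell<1$ for at most two cells. Summation bounds $B(f)$ below as required. ∎

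This yields the comparison with the kernel estimator that Walter and Blum sought.

COROLLARY 4.7. (i) *For every density $f$ and all $n,\lambda$,*

$$R(f)\le C\{E\|k_\lambda*P_n-f\|\}^{4/5}.\tag{4.10}$$

(ii) *If $\lambda_n\to\infty$ and $\lambda_n/n\to0$, then $\|\hat h-f\|\to0$ almost surely for every density $f$. Conversely, convergence in probability for a single $f$ implies $\lambda_n/n\to0$. It also implies $\lambda_n\to\infty$ unless $f$ belongs to some $S_\lambda$.*

PROOF. Let $\eta$ be the expectation in (4.10). We may assume $\eta\le1/20$. The kernel estimator belongs to $S$, so $\Delta(f)\le\eta$. Hence $f\{y:|y-x|\ge2\}\ge e^{-2}-\eta/2\ge1/10$ for every $x$.

Take an independent copy $X_i'$ of the sample $X_i$. For $x\in U$ the variables $k(x-X_i)-k(x-X_i')$ are independent and symmetric. Each is at least $(e^{-1}-e^{-2})/2$ with probability at least $f(U)/10$. If $N$ counts these occurrences, Khinchin's and Hölder's inequalities give

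$$E|k*(P_n-P_n')(x)|\ge\frac cnE\sqrt N\ge\frac cn\,\frac{(EN)^{3/2}}{(EN^2)^{1/2}}\ge c\,\omega(f(U)).$$

Integration gives $\sum\omega(f(U))\le C\eta$. By Hölder's inequality $\sum v(f(U))\le C\eta^{4/5}$, and (i) follows from (4.9).

Under the conditions in (ii), $\eta\to0$ for every $f$ (Devroye, 1983). Then (i) and (3.9) give almost sure convergence. Suppose next that $\lambda_n\ge an$ along a subsequence, with $a>0$. Apply the lower bound in (4.9) to step densities approximating $f$, and use (3.9). Along the subsequence this gives

$$\liminf R(f)\ge c\int\min\{f,a^{2/5}f^{3/5}\}>0.$$

Since the error is bounded by 2, it cannot tend to zero in probability. Finally, if $\lambda_n\le\lambda$ infinitely often, convergence places $f$ in the closed set $S_\lambda$. ∎

REMARK 4.2. The exponent in (4.10) cannot be increased. Let $f$ be uniform on $[0,1]$, and let $1\le\lambda\le n$. Then $\Delta(f)\asymp1/\lambda$: the upper bound comes from $k_\lambda*f$, and the lower bound from applying (2.1) across a jump. By (4.9),

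$$R(f)\asymp\lambda^{-1}+(\lambda/n)^{2/5}.$$

The kernel estimator has risk $O(\lambda^{-1}+(\lambda/n)^{1/2})$, and the choice $\lambda=\sqrt n$ proves the assertion. For this density the best rate of the MLE is $n^{-2/7}$, while the kernel estimator attains $n^{-1/3}$. The restriction to $f\in S_\lambda$ in Theorem 4.5 thus reflects a real limitation of the sieve.
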